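\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\allowdisplaybreaks

\title{The computational price of an oracle inequality\\ in high-dimensional count prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counts are commonly predicted by $\exp(X^\top\theta)$, with $d$ bounded covariates and $\|\theta\|_1\le C_1$. When this model is misspecified, a Gibbs posterior built on the squared loss still satisfies an oracle inequality with leading constant one, but the loss is not convex. We ask how the best attainable leading constant depends on the amount of computation, and we answer in the statistical query model. Put $L=2C_1$. For every budget $d^\gamma$ with $1<\gamma<2$, the optimal constant is exactly $(e^L-1+L)^2/\{4L(e^L-1)\}$. This is about $L$ times smaller than the constant of the Poisson Lasso, which we show to be $\cosh^2C_1$. For $k<\gamma<k+1$ and $k\le L/8$, the optimal constant is $k!\,e^L/L^k$ up to a factor $e^{O(k)}$. Thus each further factor $d$ of computation buys only one factor $L$. The constant becomes exactly one at a finite exponent, which is of order $C_1$. The upper bounds are attained by a one-pass exponential weights method with remainder of order $\sqrt{\log(d)/n}$. The lower bounds hold for predictors of any form, with binary covariates and a sparse oracle.
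\end{abstract}

\section{Introduction}

Log-linear predictors are the standard tool for count responses, and with many covariates they are usually fitted by a penalized Poisson or negative binomial likelihood. Much is known when the model is correct: see \cite{ZA} for sparse minimax rates, and \cite{LR} for the role of the signal strength. In applications the conditional mean is at best approximately log-linear. One then asks for an oracle inequality, which bounds the error of a method by a constant times the error of the best log-linear predictor, plus a vanishing remainder.

Mai \cite{Mai} proposed to work directly with the risk $\E(Y-e^{X^\top\theta})^2$. He formed a Gibbs posterior from its empirical version and a sparsity prior on an $\ell_1$ ball of large radius $C_1$, and proved oracle inequalities with leading constant one for the integrated risk. He then compared a Langevin implementation with the Lasso. However, $t\mapsto(y-e^t)^2$ is concave wherever $e^t<y/2$, so it is not clear that this guarantee can be delivered at a cost comparable to that of the Lasso. This raises the question studied here. \emph{How much computation does the leading constant one require, and which constants can be had with less?}

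The closest results come from the agnostic learning of a single neuron. Frei, Cao and Gu \cite{FCG} obtain a constant factor for strictly increasing links. Gollakota, Gopalan, Klivans and Stavropoulos \cite{GGKS} show that the canonical likelihood attains the ratio of the largest to the smallest slope of the link, which here is $e^{2C_1}$. Polynomial approximation of the link gives the constant one \cite{SSS,GKKT}, but in the $\ell_1$ geometry its cost is a power of $d$ whose exponent grows with the required accuracy. On the negative side, constant factors are ruled out for links such as the sigmoid when the norm of $\theta$ may grow with $d$ \cite{DKMR}. Trade-offs between time and approximation ratio have been studied for halfspaces \cite{BS}. For log-linear prediction at a given radius, we know of no earlier lower bound on the constant, and of no result showing whether an exponential dependence on $C_1$ is necessary.

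We show that it is necessary at every fixed polynomial budget, and we determine the trade-off. Write $L=2C_1$, and measure computation by statistical queries \cite{Kearns}. Between linear and quadratic cost in $d$ we find the optimal constant exactly, for every radius. It is asymptotic to $e^L/(4L)$, whereas the Poisson Lasso has a constant asymptotic to $e^L/4$. Between the costs $d^k$ and $d^{k+1}$ the optimal constant is of order $e^L/L^k$ for each fixed $k$. The constant one costs $d^{\Theta(C_1)}$, with an exponent that does not depend on the accuracy. The proof of this last upper bound uses the fact that counts are non-negative.

Several of our tools are borrowed. The estimator is a form of defensive forecasting \cite{VTS}, run with exponential weights as in online multicalibration \cite{HKRR,GJNPR}. That calibration against a class of tests implies loss guarantees is the idea behind omniprediction \cite{GKRSW,GGKS}. The lower bounds use the orthogonality method of \cite{BFJKMR,Sz} with moment matching, as in \cite{DKPZ,DK}. They also use $k$-wise independent bits with a large atom at the all-ones vector, which are studied in \cite{PYY}. Our contribution is the construction of polynomials and of hard count distributions whose constants match.

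Section \ref{sc_problem} describes the problem and the estimator, Section \ref{sc_theory} states the results, and Section \ref{sc_conclusion} discusses what remains open. All proofs are in Appendix \ref{sc_proofs}.

\section{Problem and method}
\label{sc_problem}

\subsection{Problem statement}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb N$, and let $m(x)=\E[Y\mid X=x]$. No form is assumed for $m$ or for the law of $Y$ given $X$. For a predictor $g:\mathbb R^d\to\mathbb R$, put
\[
\cE(g)=\E\,(m(X)-g(X))^2,\qquad g_\theta(x)=e^{x^\top\theta},\qquad
\cE^*=\min_{\|\theta\|_1\le C_1}\cE(g_\theta).
\]
We study oracle inequalities of the form
\begin{equation}
\label{eq_oracle}
\cE(\hat g)\le c\,\cE^*+\varepsilon .
\end{equation}
The risk of \cite{Mai} is $R(\theta)=\cE(g_\theta)+\E\,{\rm Var}(Y\mid X)$. For $c=1$, inequality \eqref{eq_oracle} is therefore a bound on the excess risk. For $c>1$, the constant multiplies the approximation error and not the noise variance, so \eqref{eq_oracle} still gives consistency when the model is correct.

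A \emph{statistical query procedure} chooses, adaptively and possibly at random, at most $T$ functions $\phi(x,y)$ with values in $[-1,1]$. For each one it receives a number within $\tau$ of $\E\phi(X,Y)$. It then returns an arbitrary predictor $\hat g$. Its \emph{cost} is $T/\tau^2$. Up to logarithms, this is the number of evaluations needed to answer the queries by sample averages. The model covers methods that use the data through approximate values of risks, gradients or moments.

\subsection{An exponential weights approach}
\label{sc_method}

A \emph{certificate of degree $k$ and constant $c$} is a family $(p_\nu)_{\nu\ge0}$ of polynomials of degree at most $k$, with coefficients continuous in $\nu$, such that
\begin{equation}
\label{eq_cert}
(y-\nu)^2\le c\,(y-e^t)^2+(y-\nu)\,p_\nu(t)
\qquad\text{for all real } y,\nu\ge0,\ |t|\le C_1 .
\end{equation}
Think of $y$ as $m(x)$, of $\nu$ as our prediction, and of $t$ as $x^\top\theta$. The last term is linear in $y$, so it can be estimated without bias from noisy counts. The estimator makes this term small for all $\theta$ at once.

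Suppose that $Y\le M$. Write $p_\nu(C_1t)=\sum_{j=0}^ka_j(\nu)t^j$, and let $H$ be the maximum of $|a_j(\nu)|$ over $j\le k$ and $\nu\in[0,M]$. Let $\Psi$ be the list of the functions
\[
\psi(x,\nu)=\pm\,a_j(\nu)\,x_{l_1}\cdots x_{l_j},\qquad 0\le j\le k,\quad 1\le l_1,\dots,l_j\le d .
\]
It has at most $2(2d)^k$ members. Take $\lambda=(MH)^{-1}\sqrt{2\log|\Psi|/n}$, start from uniform weights $w_1$ on $\Psi$, and repeat two steps for $i=1,\dots,n$.
\begin{enumerate}
\item Put $\bar\psi_i=\sum_\psi w_i(\psi)\psi$. Set $g_i(x)=0$ if $\bar\psi_i(x,0)\le0$. Otherwise set $g_i(x)=M$ if $\bar\psi_i(x,M)\ge0$. In the remaining case let $g_i(x)$ be the zero of $\bar\psi_i(x,\cdot)$ in $(0,M)$ found by bisection.
\item Put $G_i(\psi)=(Y_i-g_i(X_i))\,\psi(X_i,g_i(X_i))$ and $w_{i+1}(\psi)\propto w_i(\psi)e^{\lambda G_i(\psi)}$.
\end{enumerate}
The estimator is $\hat g=n^{-1}\sum_{i=1}^ng_i$. For fixed $k$, fitting it or evaluating it at a point takes $O(nd^k)$ arithmetic operations and $n$ scalar root searches. The certificates that we use are given explicitly in \eqref{eq_cert_a} and \eqref{eq_cert_c}.

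\section{Theoretical results}
\label{sc_theory}

\subsection{Assumptions}

\begin{assume}[bounded data]
\label{as_bounded}
Almost surely $\|X\|_\infty\le1$ and $Y\in\{0,1,\dots,M\}$.
\end{assume}

This makes the loss bounded and Lipschitz on the ball, as required for the slow rate in \cite{Mai}. The radius $C_1>0$ is fixed throughout, and we put
\[
L=2C_1,\qquad
\Lambda_k=\frac{k!\,e^L}{L^k},\qquad
c_{\rm lin}=\frac{(e^L-1+L)^2}{4L(e^L-1)} .
\]
Thus $e^L$ is the ratio of the largest to the smallest possible log-linear prediction. If $N$ is a Poisson variable with mean $L$, then $\Lambda_k=1/\PP(N=k)$.

Given $d$ and $M$, we call a statistical query procedure \emph{$(c,\varepsilon)$-accurate} if \eqref{eq_oracle} holds with probability at least $1/2$, for every distribution satisfying Assumption \ref{as_bounded} and every admissible way of answering its queries. Let $c^*(\gamma)$ be the infimum of the $c\ge1$ such that, for every $M$, every $\varepsilon>0$ and all sufficiently large $d$, some $(c,\varepsilon)$-accurate procedure has cost at most $d^\gamma$.

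\subsection{Upper bounds}

\begin{theorem}
\label{thm_upper}
A certificate of degree $k$ and constant $c$ exists in each of the following cases:
\begin{itemize}
\item[(a)] $k=1$ and $c=c_{\rm lin}$;
\item[(b)] $k\ge1$ and $c=1+\Lambda_k$;
\item[(c)] $k\ge2$, $\PP(N\ge k-1)\le1/(2L+3)$ and $c=1$.
\end{itemize}
Under Assumption \ref{as_bounded}, the corresponding estimator satisfies
\[
\E\,\cE(\hat g)\le c\,\cE^*+\mathcal C\sqrt{\frac{\log(2d)}{n}},
\]
where $\mathcal C$ depends only on $k,C_1,M$. Moreover, for each $\varepsilon>0$ there is a $(c,\varepsilon)$-accurate statistical query procedure of cost at most $\mathcal C'd^k\log(2d)$, where $\mathcal C'$ depends only on $k,C_1,M,\varepsilon$.
\end{theorem}

In case (c) the degree depends on the radius alone, and not on $n$, $\varepsilon$ or $M$. The reason is that a certificate does not have to approximate the exponential to high precision. Since $y\ge0$, it is enough for $p_\nu(t)/\nu$ to lie between $2(e^v-1)$ and $e^{2v}-1$, where $v=t-\log\nu$.

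\subsection{Lower bounds}

\begin{theorem}
\label{thm_lower}
Let $c\ge1$, and suppose that one of the following holds:
\begin{itemize}
\item[(a)] $k=1$ and $c<c_{\rm lin}$;
\item[(b)] $1\le k\le L/8$ and $c<e^{-10k}\Lambda_k$.
\end{itemize}
Then there are integers $s,M$ and numbers $\varepsilon,\eta>0$, depending only on $c,k,C_1$, such that for all large $d$ every $(c,\varepsilon)$-accurate procedure has cost at least $\eta\,d^{k+1}$.

This remains true if accuracy is required only when $X\in\{-1,1\}^d$, and only against vectors $\theta$ in the ball with $s$ non-zero entries. In case (b) one can take $s=\lceil L\rceil$.
\end{theorem}

The hard distributions have a rare group of individuals with a high mean count, which the oracle predicts well. Among the other individuals, whose means are low, we perturb $m$ so that any $k$ covariates are jointly independent of $Y$. The perturbation costs the oracle little in squared error, while missing the rare group is expensive.

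Together the two theorems give the trade-off.

\begin{cor}
\label{cor_main}
\begin{itemize}
\item[(i)] For every $C_1>0$ and every $\gamma\in(1,2)$, we have $c^*(\gamma)=c_{\rm lin}$.
\item[(ii)] For every integer $1\le k\le L/8$ and every $\gamma\in(k,k+1)$,
\[
e^{-10k}\,\frac{k!\,e^L}{L^k}\ \le\ c^*(\gamma)\ \le\ 1+\frac{k!\,e^L}{L^k}.
\]
\item[(iii)] Let $C_1\ge8$. Then $c^*(\gamma)\ge e^{C_1/4}$ for $\gamma\le C_1/8$, and $c^*(\gamma)=1$ for $\gamma\ge2C_1+K\sqrt{C_1\log C_1}$, where $K$ is a numerical constant.
\end{itemize}
\end{cor}

For fixed $k$, part (ii) says that $c^*(\gamma)\asymp e^L/L^k$ as $L\to\infty$. Uniformly in $k\le L/8$, it gives
\[
\log c^*(\gamma)=L-k\log(L/k)+O(k).
\]

\begin{rmk}
The obstacle is computational. By Theorem \ref{thm_upper}(c), a sample of size $O(\log d)$ is enough to reach the constant one on the hard distributions. In \cite{Mai} the radius is a technical parameter that is meant to be very large. Part (iii) shows that it sets the exponent of the cost of competing with the sparse vectors in the ball.
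\end{rmk}

\subsection{Comparison with the Poisson Lasso}

Let $\theta_{\rm P}$ minimize $\E[e^{X^\top\theta}-YX^\top\theta]$ over $\|\theta\|_1\le C_1$. This is the population version of the Poisson Lasso in constrained form. The next result sharpens the bound $e^{2C_1}$ of \cite{GGKS} to an exact constant. Its form is that of the Kantorovich bound on the inefficiency of least squares \cite{BW}.

\begin{prop}
\label{prop_poisson}
Under Assumption \ref{as_bounded}, we have $\cE(g_{\theta_{\rm P}})\le\cosh^2(C_1)\,\cE^*$. No smaller constant is valid for all $M$, even when $d=2$.
\end{prop}

\begin{rmk}
A gradient of the Poisson likelihood and a pass of our estimator with $k=1$ both take $O(nd)$ operations. For $C_1=1,2,3$, the Poisson constants are about $2.4$, $14.2$ and $101$, while the optimal constants $c_{\rm lin}$ are about $1.4$, $3.9$ and $17.3$. On the other hand, Corollary \ref{cor_main}(ii) shows that a fixed polynomial budget cannot improve on the Poisson constant by more than a power of $C_1$.
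\end{rmk}

\section{Conclusion}
\label{sc_conclusion}

For log-linear prediction of counts on an $\ell_1$ ball, the leading constant one costs $d^{\Theta(C_1)}$ in the statistical query model. Below a budget of this order the best constant is exponential in the radius, and it decreases by one factor of $C_1$ for each additional power of $d$. For budgets between linear and quadratic it is known exactly.

Some questions remain. We have not determined the factor $e^{O(k)}$ in Corollary \ref{cor_main}(ii), nor the coefficient of $C_1$, between $1/8$ and $2$, in the critical exponent. The lower bounds are unconditional but concern statistical queries. Algorithms outside this model can lower such exponents by a constant factor in related problems \cite{Valiant}. Our estimator is not itself log-linear, and requiring that form may raise the price. Finally, the hard responses are strongly overdispersed, so better constants may be possible when $Y$ is known to be conditionally Poisson.

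\appendix
\section{Proofs}
\label{sc_proofs}

We use the notation
\[
\kappa(\Gamma)=\frac{(\Gamma+1)^2}{4\Gamma},\qquad
e_k(t)=\sum_{j=0}^k\frac{t^j}{j!},\qquad
f_1(v)=\int_0^1e^{rv}\,{\rm d}r,\qquad
f_2(v)=\int_0^1(1-r)e^{rv}\,{\rm d}r .
\]
Then $e^v-1=vf_1(v)=v+v^2f_2(v)$ and $c_{\rm lin}=\kappa(f_1(L))$. The function $f_1$ is increasing and log-convex. The function $t\mapsto e^{-t}e_k(t)$ decreases on $[0,\infty)$ from the value one, since its derivative is $-e^{-t}t^k/k!$.

\subsection{Proof for the upper bounds}

\begin{proof}[\bf Proof of Theorem \ref{thm_upper}]
Inequality \eqref{eq_cert} is homogeneous. If $\tilde p_\nu$ satisfies it for $t\in[0,L]$, then $p_\nu(t)=e^{-C_1}\tilde p_{\nu e^{C_1}}(t+C_1)$ satisfies it for $|t|\le C_1$. In Steps 1 and 2 we therefore take $t\in[0,L]$.

Given $\nu\ge0$, let $e^u$ be the point of $[1,e^L]$ nearest to $\nu$. Then $u$ is continuous in $\nu$, and $e^u$ lies between $\nu$ and $e^t$. Put $z=y-\nu$ and $\delta=e^t-\nu$. We must prove
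\begin{equation}
\label{eq_cert_z}
z^2\le c\,(z-\delta)^2+z\,p_\nu(t)\qquad\text{for all } z\ge-\nu .
\end{equation}

\noindent\textit{Step 1, certificates for (a) and (b):}

For $t,u\in[0,L]$ define
\[
\omega(t,u)=\frac{e_k(t)-e_k(u)}{e^t-e^u},
\]
extended by continuity to $t=u$. This is the average of the decreasing function $e^{-v}e_{k-1}(v)$ over the interval between $t$ and $u$, with respect to $e^v{\rm d}v$. Hence $\omega$ is continuous, takes values in $(0,1]$, and is non-increasing in each argument. Set
\begin{equation}
\label{eq_cert_a}
\Gamma=\max_{u\in[0,L]}\frac{\omega(0,u)}{\omega(L,u)},\qquad
p_\nu(t)=(\Gamma+1)\left[\frac{e_k(t)-e_k(u)}{\omega(0,u)}+e^u-\nu\right].
\end{equation}
The first term in the bracket is $e^t-e^u$ times $\omega(t,u)/\omega(0,u)\in[1/\Gamma,1]$. The numbers $e^t-e^u$ and $e^u-\nu$ do not have opposite signs, and their sum is $\delta$. So the bracket equals $\beta\delta$ for some $\beta\in[1/\Gamma,1]$. By Lemma \ref{lm_kant}, inequality \eqref{eq_cert_z} holds with $c=\kappa(\Gamma)$.

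If $k=1$, then $\omega(t,u)=e^{-u}/f_1(t-u)$. By log-convexity,
\[
\frac{\omega(0,u)}{\omega(L,u)}=\frac{f_1(L-u)}{f_1(-u)}\le\frac{f_1(L)}{f_1(0)}=f_1(L),
\]
with equality at $u=0$. This proves (a).

For general $k$ we distinguish two cases. If $u\le L/2$, then $\omega(0,u)\le1$ and
\[
\omega(L,u)\ge e^{-L}\,\frac{L^k-u^k}{k!}\ge\frac1{2\Lambda_k}.
\]
If $u>L/2$, we use $e_k(u)\le(k+1)\sum_{j\ge0}u^j/(j+1)!\le(k+1)e^u/u$ to get
\[
\omega(0,u)=\frac{e_k(u)-1}{e^u-1}\le\frac{e_k(u)}{e^u}\le\frac{4k}{L},
\qquad
\omega(L,u)\ge e^{-L}e_{k-1}(L)\ge\frac{k}{L\Lambda_k}.
\]
Hence $\Gamma\le4\Lambda_k$. Since $\Gamma\ge1$, we have $\kappa(\Gamma)\le1+\Gamma/4\le1+\Lambda_k$, which proves (b).

\medskip
\noindent\textit{Step 2, certificate for (c):}

For $c=1$, inequality \eqref{eq_cert_z} reads $z\,(p_\nu(t)-2\delta)+\delta^2\ge0$. As $z\ge-\nu$, it suffices to have
\begin{equation}
\label{eq_sandwich}
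p_\nu(t)-2\delta\ge0\qquad\text{and}\qquad \nu\,(p_\nu(t)-2\delta)\le\delta^2 .
\end{equation}
Let $\alpha=\PP(N\le k-2)=e^{-L}e_{k-2}(L)$. The hypothesis gives $1/\alpha-1\le1/(2L+2)$. With $v=t-u$, define
\begin{equation}
\label{eq_cert_c}
F_u(t)=\frac1\alpha\int_0^1(1-r)\,e^{-ru}e_{k-2}(rt)\,{\rm d}r,\qquad
p_\nu(t)=2e^u\bigl[v+v^2F_u(t)\bigr]+2(e^u-\nu).
\end{equation}
This is a polynomial in $t$ of degree at most $k$, and $p_\nu(t)-2\delta=2e^uv^2[F_u(t)-f_2(v)]$. Since $\alpha e^{rt}\le e_{k-2}(rt)\le e^{rt}$, we have $f_2(v)\le F_u(t)\le f_2(v)/\alpha$. Moreover $f_2(v)\le f_1(v)$ and $f_1(v)\ge f_1(-L)\ge1/(L+1)$. Therefore
\[
0\le p_\nu(t)-2\delta\le\frac{e^uv^2f_1(v)}{L+1}\le e^uv^2f_1(v)^2=\frac{(e^t-e^u)^2}{e^u}.
\]
This proves \eqref{eq_sandwich} for $\nu=0$. For $\nu>0$, note that $b\mapsto(e^t-b)^2/b$ is convex on $(0,\infty)$ with its minimum at $e^t$. As $e^u$ lies between $e^t$ and $\nu$, the right-hand side above is at most $\delta^2/\nu$. This again gives \eqref{eq_sandwich}.

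\medskip
\noindent\textit{Step 3, from a certificate to an oracle inequality:}

We return to the original scale. In each of the three cases in the definition of $g_i$,
\begin{equation}
\label{eq_defensive}
(y-g_i(x))\,\bar\psi_i(x,g_i(x))\le0\qquad\text{for all } y\in[0,M].
\end{equation}
Thus $\sum_\psi w_i(\psi)G_i(\psi)\le0$. As $|G_i(\psi)|\le MH$, Lemma \ref{lm_hedge} yields
\begin{equation}
\label{eq_regret}
\frac1n\sum_{i=1}^nG_i(\psi)\le MH\sqrt{\frac{2\log|\Psi|}{n}}\qquad\text{for all }\psi\in\Psi .
\end{equation}

Let $\theta$ attain $\cE^*$. Expanding $(x^\top\theta/C_1)^j$ into monomials gives coefficients whose absolute values sum to at most one. Hence
\[
p_\nu(x^\top\theta)=\sum_{\psi\in\Psi}\alpha_\psi\,\psi(x,\nu),\qquad \alpha_\psi\ge0,\quad\sum_\psi\alpha_\psi\le k+1,
\]
where the $\alpha_\psi$ depend only on $\theta$. Let $\bar G_i(\psi)$ be the expectation of $(Y-g_i(X))\psi(X,g_i(X))$ over a fresh pair $(X,Y)$. Apply \eqref{eq_cert} with $y=m(X)$, $\nu=g_i(X)$ and $t=X^\top\theta$, integrate over $X$, and average over $i$. By convexity of $\cE$ in $g$,
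\begin{equation}
\label{eq_master}
\cE(\hat g)\le\frac1n\sum_{i=1}^n\cE(g_i)\le c\,\cE^*+\sum_\psi\alpha_\psi\,\frac1n\sum_{i=1}^n\bar G_i(\psi).
\end{equation}
The function $g_i$ depends only on the first $i-1$ observations, so $\E\bar G_i(\psi)=\E G_i(\psi)$. Taking expectations and using \eqref{eq_regret} gives
\[
\E\,\cE(\hat g)\le c\,\cE^*+(k+1)MH\sqrt{\frac{2\log|\Psi|}{n}},
\]
which is the stated bound.

For the statistical query version, run $n$ rounds of the same method. In round $i$, query $(y-g_i(x))\psi(x,g_i(x))/(MH)$ for each $\psi$, truncate the answer to $[-1,1]$, and let $G_i(\psi)$ be $MH$ times the result. Then $|G_i(\psi)-\bar G_i(\psi)|\le MH\tau$, and \eqref{eq_defensive} gives $\sum_\psi w_i(\psi)G_i(\psi)\le MH\tau$. Lemma \ref{lm_hedge} and \eqref{eq_master} now show that
\[
\cE(\hat g)\le c\,\cE^*+(k+1)MH\Bigl(\sqrt{2\log|\Psi|/n}+2\tau\Bigr).
\]
The remainder is at most $\varepsilon$ for some $\tau$ independent of $d$ and some $n=O(\log(2d))$. The cost is $n|\Psi|/\tau^2=O(d^k\log(2d))$.
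\end{proof}

\subsection{Proof for the lower bounds}

\begin{proof}[\bf Proof of Theorem \ref{thm_lower}]
Let $s>k$, let $J$ be a random variable in $\{0,\dots,s\}$, and let $\mu:\{0,\dots,s\}\to[0,\infty)$. Call the pair $(J,\mu)$ \emph{$k$-blind} if there is $q\in(0,1)$ such that, with $B$ a binomial $(s,q)$ variable,
\begin{equation}
\label{eq_blind}
\E f(J)=\E[\mu(J)f(J)]=\E f(B)\qquad\text{for all polynomials $f$ of degree at most } k .
\end{equation}
In particular $\E\mu(J)=1$. Put
\[
V=\E\,(\mu(J)-1)^2,\qquad W=\E\,(\mu(J)-e^{LJ/s})^2 .
\]
Step 1 proves the conclusion of the theorem whenever a $k$-blind pair with $V>cW$ exists. Steps 2 and 3 construct such pairs.

\medskip
\noindent\textit{Step 1, hiding a blind pair:}

Fix an integer $M>e^{-C_1}\max\mu$. For $S\subset\{1,\dots,d\}$ of size $s$, define a distribution $P_S$ as follows. Draw $J$. Set a uniformly chosen subset of $J$ coordinates of $X$ in $S$ to $+1$, and the other coordinates in $S$ to $-1$. Let the coordinates outside $S$ be independent signs, equal to $+1$ with probability $q$. Given $X$, let $Y\in\{0,M\}$ have mean $e^{-C_1}\mu(J)$.

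The vector $\theta_S=(C_1/s)\mathbf 1_S$ lies in the ball, and $X^\top\theta_S=LJ/s-C_1$. Hence, under $P_S$,
\begin{equation}
\label{eq_VW}
\cE^*\le\cE(g_{\theta_S})=e^{-L}W,\qquad {\rm Var}\,m(X)=e^{-L}V .
\end{equation}

Under the reference distribution $P_0$, all $d$ coordinates are independent signs equal to $+1$ with probability $q$, and $Y\in\{0,M\}$ is independent of them with mean $e^{-C_1}$. The law of $Y$ is the same under $P_0$ and every $P_S$. Let $h_S={\rm d}P_S/{\rm d}P_0-1$. It is a function of $(X_S,Y)$, and $\chi^2=\E_0h_S^2$ is finite and does not depend on $S$ or $d$.

Let $A\subset S$ have $j\le k$ elements. By \eqref{eq_blind}, the first $k$ moments of $J$ given either value of $Y$ are those of $B$. Thus
\[
P_S(X_l=1\text{ for all }l\in A\mid Y)=\E\Bigl[\tbinom Jj\Bigm|Y\Bigr]\Big/\tbinom sj=q^j .
\]
These probabilities determine the conditional law of any $k$ coordinates. So $(X_A,Y)$ has the same law under $P_S$ and $P_0$, that is, $\E_0[h_S\mid X_A,Y]=0$. Under $P_0$, the variables $h_S$ and $h_{S'}$ are conditionally independent given $(X_{S\cap S'},Y)$. Consequently
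\[
\E_0[h_Sh_{S'}]=0\qquad\text{whenever }|S\cap S'|\le k .
\]

For large $d$ there is a prime $r\ge s$ with $d/(4s)\le r\le d/s$. Identify $sr$ of the coordinates with $\{1,\dots,s\}\times\mathbb F_r$, and let $\mathcal S$ consist of the graphs of the polynomials of degree at most $k$ over $\mathbb F_r$. Then $|\mathcal S|=r^{k+1}$, and two distinct members share at most $k$ points. For any $\phi$ with values in $[-1,1]$, Bessel's inequality gives
\begin{equation}
\label{eq_bessel}
\sum_{S\in\mathcal S}(\E_S\phi-\E_0\phi)^2=\sum_{S\in\mathcal S}(\E_0[h_S\phi])^2\le\chi^2 .
\end{equation}

Put $\varepsilon=e^{-L}(V-cW)/3$. When the true distribution is $P_S$, answer a query $\phi$ by $\E_0\phi$ if this is admissible, and by $\E_S\phi$ otherwise. Fix the internal randomness of the procedure, and consider the run in which every answer is $\E_0\phi$. Let $g$ be its output. We may assume $0\le g\le M$, since truncation does not increase $\cE$.

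By \eqref{eq_bessel}, the actual run under $P_S$ differs from this one for at most $T\chi^2/\tau^2$ sets $S$. Apply \eqref{eq_bessel} once more, to $(y-g(x))^2/M^2$. For all but $M^4\chi^2/\varepsilon^2$ sets $S$ we get
\[
\E_S(Y-g(X))^2\ge\E_0(Y-g(X))^2-\varepsilon\ge{\rm Var}(Y)-\varepsilon .
\]
Since $\E_S(Y-m(X))^2={\rm Var}(Y)-e^{-L}V$, such sets satisfy
\[
\cE(g)\ge e^{-L}V-\varepsilon>c\,\cE(g_{\theta_S})+\varepsilon
\]
by \eqref{eq_VW}. Now average over the internal randomness and over $S\in\mathcal S$. A $(c,\varepsilon)$-accurate procedure must have
\[
\chi^2\Bigl(\frac T{\tau^2}+\frac{M^4}{\varepsilon^2}\Bigr)\ge\frac12\Bigl(\frac d{4s}\Bigr)^{k+1},
\]
which is the required bound for large $d$.

\medskip
\noindent\textit{Step 2, a pair for (a):}

For $s\ge2$ put
\[
\delta_1=e^{L/s}-1,\qquad\delta_s=e^L-1,\qquad
\Gamma=\frac{\delta_s}{s\delta_1}=\frac{f_1(L)}{f_1(L/s)}>1,\qquad
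\beta=\frac{\Gamma+1}{\Gamma-1}.
\]
As $s\to\infty$ we have $\Gamma\to f_1(L)>1$ and $\beta\delta_1\to0$. Fix $s$ such that $\kappa(\Gamma)>c$ and $\beta\delta_1\le1$.

For small $\zeta>0$, let $J$ equal $1$ with probability $\zeta$, equal $s$ with probability $\zeta\delta_1/(s\delta_s)$, and equal $0$ otherwise. Set
\[
\mu(1)=1-\beta\delta_1,\qquad\mu(s)=1+\beta\delta_s,
\]
choose $\mu(0)=1+O(\zeta)$ so that $\E\mu(J)=1$, and put $\mu=1$ elsewhere. Then $\mu\ge0$ and $\E[(\mu(J)-1)J]=-\zeta\beta\delta_1+\zeta\beta\delta_1=0$. So the pair is $1$-blind, with $q=\E J/s$. Since $\PP(J=s)\,\delta_s^2=\zeta\delta_1^2\Gamma$,
\begin{align*}
V&=\zeta\delta_1^2\,\beta^2(1+\Gamma)+O(\zeta^2)
=\zeta\delta_1^2\,\frac{(\Gamma+1)^3}{(\Gamma-1)^2}+O(\zeta^2),\\
W&=\zeta\delta_1^2\bigl[(\beta+1)^2+\Gamma(\beta-1)^2\bigr]+O(\zeta^2)
=\zeta\delta_1^2\,\frac{4\Gamma(\Gamma+1)}{(\Gamma-1)^2}+O(\zeta^2).
\end{align*}
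Thus $V/W\to\kappa(\Gamma)>c$ as $\zeta\to0$.

\medskip
\noindent\textit{Step 3, a pair for (b):}

Put
\[
s=\lceil L\rceil,\qquad D=e^L,\qquad q=\frac ks\le\frac18,\qquad a=\frac{k!}{(4s)^k},
\]
and let $b_j=\PP(B=j)$. Define a signed measure $\sigma$ on $\{0,\dots,s\}$ by
\[
\sigma_j=-\prod_{0\le i\le k,\ i\ne j}\frac{s-i}{j-i}\quad(0\le j\le k),\qquad\sigma_s=1,
\]
and $\sigma_j=0$ otherwise. By Lagrange interpolation, $\sum_j\sigma_jf(j)=0$ for every polynomial $f$ of degree at most $k$.

For $j\le k$ we have $|\sigma_j|\le s^k/\{j!(k-j)!\}$, and hence $a|\sigma_j|\le4^{-k}k^j/j!$. On the other hand, $\binom sj\ge(s-k)^j/j!$ and $1-q\ge4^{-q}$, so
\[
b_j=(1-q)^s\binom sj\Bigl(\frac k{s-k}\Bigr)^j\ge4^{-k}\,\frac{k^j}{j!}.
\]
Therefore
\begin{equation}
\label{eq_dominate}
a|\sigma_j|\le b_j\qquad\text{for all } j<s .
\end{equation}
Next let $x=s/k\ge8$. Then $x(\log x-1)\ge x\ge\log(4ex)$, and with $k!\ge(k/e)^k$ we obtain
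\[
Db_s\le(e/x)^{xk}\le(4ex)^{-k}\le a .
\]
It follows that $\zeta=\{a-(D-1)b_s\}/(Da)$ lies in $[0,1/D]$. Define
\[
\PP(J=j)=b_j+\zeta a\sigma_j,\qquad
\mu(j)=\frac{b_j+a\sigma_j}{b_j+\zeta a\sigma_j}.
\]
By \eqref{eq_dominate}, these probabilities are positive and $\mu\ge0$. Since $\sigma$ annihilates polynomials of degree at most $k$, the probabilities sum to one and \eqref{eq_blind} holds.

The choice of $\zeta$ gives $\PP(J=s)=(a+b_s)/D$ and $\mu(s)=D$. So the value $J=s$ contributes nothing to $W$, while
\[
V\ge\frac aD\,(D-1)^2\ge\frac{aD}2 .
\]
For $j<s$, inequality \eqref{eq_dominate} gives $\PP(J=j)\le2b_j$ and $0\le\mu(j)\le2$. Hence $|\mu(j)-e^{Lj/s}|\le e^{Lj/s}\le e^j$, and
\[
W\le2\,\E e^{2B}=2\{1+q(e^2-1)\}^s\le2e^{(e^2-1)k}.
\]
Finally $s^k\le L^k(1+1/L)^k\le e^{1/8}L^k$. Combining these bounds,
\[
V\ge\frac{e^{-1/8}}{4}\,4^{-k}e^{-(e^2-1)k}\,\Lambda_k\,W\ge e^{-10k}\Lambda_k\,W .
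\]
As $V>0$ and $c<e^{-10k}\Lambda_k$, we conclude that $V>cW$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor_main}]
For $k<\gamma<k+1$ and large $d$ we have $\mathcal C'd^k\log(2d)\le d^\gamma<\eta d^{k+1}$. Parts (i) and (ii) thus follow from Theorems \ref{thm_upper} and \ref{thm_lower}.

For (iii), take $k=\lfloor C_1/8\rfloor\ge1$, so that $k+1>C_1/8$ and $x=L/k\ge16$. For $\gamma\le C_1/8$, Theorem \ref{thm_lower}(b) and $k!\ge(k/e)^k$ give
\[
\log c^*(\gamma)\ge L\Bigl(1-\frac{11+\log x}{x}\Bigr)\ge L\Bigl(1-\frac{11+\log16}{16}\Bigr)\ge\frac L8=\frac{C_1}4 .
\]
For the other direction, Bernstein's inequality for the Poisson law \cite[Chapter 2]{BLM} states that $\PP(N\ge L+\sqrt{2L\xi}+\xi/3)\le e^{-\xi}$ for $\xi>0$. With $\xi=\log(2L+3)$, it shows that Theorem \ref{thm_upper}(c) applies for some $k=L+O(\sqrt{L\log L})$.
\end{proof}

\subsection{Proof for the Poisson Lasso}

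\begin{proof}[\bf Proof of Proposition \ref{prop_poisson}]
Let $\theta$ attain $\cE^*$, and put $t=X^\top\theta$, $u=X^\top\theta_{\rm P}$, $z=m(X)-e^u$ and $\delta=e^t-e^u$. First-order optimality of $\theta_{\rm P}$ over the ball gives $\E[z(t-u)]\le0$. By the mean value theorem, $e^{-C_1}(t-u)=\beta\delta$ for some $\beta\in[e^{-L},1]$. Lemma \ref{lm_kant} with $\Gamma=e^L$ yields
\[
z^2\le\kappa(e^L)\,(z-\delta)^2+(e^L+1)e^{-C_1}z(t-u).
\]
Taking expectations proves the bound, because $\kappa(e^L)=\cosh^2C_1$.

For sharpness, let $0<a<C_1$, let $\xi_1,\xi_2$ be independent uniform signs, and put $U=e^{a\xi_1}$. For small $\zeta>0$ define
\[
X=\bigl(\xi_1,\ e^{-a/2}\xi_2U^{-1/2}\bigr),\qquad m(X)=U+\zeta\,\xi_1\xi_2U^{1/2}.
\]
Let $Y\in\{0,M\}$ have conditional mean $m(X)$, where $M\ge e^{C_1}$ is an integer. Assumption \ref{as_bounded} holds. We have $\E[(m(X)-U)X]=0$, and the Poisson criterion is strictly convex, so $\theta_{\rm P}=(a,0)$. Its error is $\zeta^2\E U=\zeta^2\cosh a$.

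For small $\zeta$, the vector $\theta=(a,\zeta e^{a/2}\tanh a)$ lies in the ball, and $g_\theta(X)=U+\zeta\xi_2U^{1/2}\tanh a+O(\zeta^2)$. Hence
\[
\cE^*\le\zeta^2\,\E\bigl[U(\xi_1-\tanh a)^2\bigr]+O(\zeta^3)=\frac{\zeta^2}{\cosh a}+O(\zeta^3).
\]
Letting $\zeta\to0$ and then $a\to C_1$ shows that $\cosh^2C_1$ cannot be lowered.
\end{proof}

\subsection{Lemmas}

The first lemma is a pointwise form of the Kantorovich inequality.

\begin{lemma}
\label{lm_kant}
Let $\Gamma\ge1$ and $\beta\in[1/\Gamma,1]$. For all real $z$ and $\delta$,
\[
z^2\le\kappa(\Gamma)\,(z-\delta)^2+(\Gamma+1)\,\beta\,z\delta .
\]
\end{lemma}

\begin{proof}
The right-hand side minus the left-hand side is affine in $\beta$. It equals $[(\Gamma-1)z+(\Gamma+1)\delta]^2/(4\Gamma)$ at $\beta=1$, and $[(\Gamma-1)z-(\Gamma+1)\delta]^2/(4\Gamma)$ at $\beta=1/\Gamma$.
\end{proof}

The second is the classical regret bound for exponential weights \cite[Chapter 2]{CBL}.

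\begin{lemma}
\label{lm_hedge}
Let $G_1,\dots,G_n:\Psi\to[-b,b]$ be arbitrary, and let $w_i(\psi)\propto\exp\{\lambda\sum_{j<i}G_j(\psi)\}$ with $\lambda=b^{-1}\sqrt{2\log|\Psi|/n}$. Then, for every $\psi\in\Psi$,
\[
\sum_{i=1}^nG_i(\psi)\le\sum_{i=1}^n\sum_{\psi'\in\Psi}w_i(\psi')G_i(\psi')+b\sqrt{2n\log|\Psi|}.
\]
\end{lemma}

\begin{proof}
Put $Z_i=\sum_{\psi'}\exp\{\lambda\sum_{j\le i}G_j(\psi')\}$. Hoeffding's lemma gives
\[
\log(Z_i/Z_{i-1})\le\lambda\sum_{\psi'}w_i(\psi')G_i(\psi')+\lambda^2b^2/2 .
\]
Sum over $i$, and use $Z_0=|\Psi|$ and $\log Z_n\ge\lambda\sum_iG_i(\psi)$.
\end{proof}

\end{document}
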